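\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\MCL}{\mathsf{MCL}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\MM}{\mathtt{M}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\lab}{\mathtt{label}}
\newcommand{\goal}{\mathtt{goal}}
\newcommand{\can}[1]{\langle #1\rangle}
\newcommand{\ax}[1]{\texttt{#1}}

\title{A short completeness proof for Minimal Coalition Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent Li and Ju axiomatized Minimal Coalition Logic, the logic of coalitional ability in games that need not be serial, independent, or deterministic.
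We give a short proof of their soundness and completeness theorem, for any finite nonempty set of agents.
The proof uses a single model, in which states are maximal consistent sets and agents act by naming formulas.
One existence lemma yields both directions of the truth lemma.
No normal form, gluing of models, or representation theorem is needed, and the argument gives strong completeness.

\medskip
\noindent\textbf{Keywords:} Minimal Coalition Logic, general concurrent game models, canonical model, strong completeness
\end{abstract}

\section{Introduction}

\subsubsection*{Minimal Coalition Logic $\MCL$}

In Pauly's Coalition Logic $\CL$ \cite{Pau02}, the formula $\can{A}\phi$ says that the coalition $A$ can act so as to guarantee $\phi$.
The games behind $\CL$ never stop, allow any combination of individually available actions, and leave nothing open once every agent has acted.
Li and Ju \cite{LJ24a} removed these three assumptions and called the resulting logic Minimal Coalition Logic, $\MCL$.
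Their main theorem states that $\MCL$ is axiomatized by adding three axiom schemes and one rule to propositional logic.

\subsubsection*{Our work}

We prove this theorem with a canonical model.
Each agent names a formula, and naming $\top$ counts as abstaining.
An action profile in which two different formulas other than $\top$ are named has no outcome.
Otherwise, unless the current state is terminal, the next state is subject to one requirement:
\emph{if the current state says that the agents naming $\phi$ can ensure $\phi$, then the next state contains $\phi$}.

The definition and verification of this model take about a page, and the only result they import is Lindenbaum's lemma.
They give completeness for arbitrary sets of premises, whereas the theorem in \cite{LJ24a} concerns single formulas.

\subsubsection*{Related work}

The proof in \cite{LJ24a} is an induction on modal depth.
It rests on a normal form lemma, a downward validity lemma, and an upward derivability lemma.
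For the second of these, countermodels are grafted onto a game with two families of action profiles, built from the positive and negative modal parts of a normal form.

The closest work is a second paper by Li and Ju \cite{LJ24b}, which treats $\MCL$ and seven extensions uniformly, following the approach of Goranko and van Drimmelen \cite{GD06}.
There, agents vote for indices of formulas, and a formula is supported when its whole coalition votes for it.
In the absence of independence, a profile supporting two indices with nonempty coalitions is unavailable.
Our game is a variant of this voting game, and we claim neither the voting nor the idea of excluding such profiles as new.
Even when specialized to $\MCL$, however, the proof in \cite{LJ24b} keeps the three lemmas and the induction on modal depth.
It also needs a theorem that realizes ``blueprints'' by gluing models together.

Our contribution is to remove these layers.
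Both earlier proofs design a game for each normal form and list the successors that will refute the unwanted abilities.
We fix one game and admit every successor that the vote does not forbid.
What remains is to check that one set of formulas is consistent.

Pauly's proof for $\CL$ takes another route: a canonical neighborhood model, followed by a representation theorem that turns neighborhoods into games \cite{Pau02} (see \cite{GJT13} for a correction).
Chen, Ju, and {\AA}gotnes \cite{CJA26} obtained such a representation theorem for the frames of $\MCL$, deriving it from a representation of actual powers.
Our canonical model is already a game model, so this step does not arise.

The pattern of an existence lemma followed by a truth lemma is the standard one in modal logic \cite[Section 4.2]{BRV01}.
Formulas have served as the actions of canonical games for other logics, for instance in the work of Naumov and Tao \cite{NT19}.

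\subsubsection*{Structure of the paper}

Section \ref{sec:settings} recalls $\MCL$.
Section \ref{sec:completeness} proves the theorem.
Section \ref{sec:further} mentions two questions that we do not treat.

\section{General settings of $\MCL$}
\label{sec:settings}

The language, models, semantics, and axiomatic system below are those of \cite{LJ24a}.

\subsection{Language}

Fix a finite nonempty set $\AG$ of agents and a countable set $\AP$ of atomic propositions.
A \emph{coalition} is any subset of $\AG$, including $\emptyset$.

\begin{definition}[The language $\Phi$]
With $p\in\AP$ and $A\subseteq\AG$, the formulas of $\Phi$ are given by
\[
\phi ::= \top \mid p \mid \neg\phi \mid (\phi\land\phi) \mid \can{A}\phi .
\]
We write $\bot$ for $\neg\top$ and use the other connectives as abbreviations.
\end{definition}

\subsection{General concurrent game models and semantics}

Given a set $\AC$ of actions, a \emph{joint action} of $A$ is a function $\sigma_A:A\to\AC$.
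A \emph{profile} is a joint action of $\AG$, and we write profiles without a subscript.

\begin{definition}[General concurrent game models]
A \emph{general concurrent game model}, or \emph{model}, is given by a tuple $\MM=(\ST,\AC,\out_\AG,\lab)$.
Here $\ST$ and $\AC$ are nonempty sets of states and actions, $\lab:\ST\to\mathcal P(\AP)$, and $\out_\AG$ assigns an arbitrary set $\out_\AG(s,\sigma)\subseteq\ST$ to each state $s$ and profile $\sigma$.
The \emph{outcomes} of a joint action $\sigma_A$ at $s$ are the elements of
\[
\out_A(s,\sigma_A)=\bigcup\{\out_\AG(s,\sigma)\mid \sigma\text{ is a profile extending }\sigma_A\}.
\]
The joint action $\sigma_A$ is \emph{available} at $s$ if it is the restriction of a profile $\sigma$ with $\out_\AG(s,\sigma)\neq\emptyset$, that is, if it has an outcome at $s$.
\end{definition}

In \cite{LJ24a} the outcome and availability functions of all coalitions are listed in the tuple.
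They are required to arise from $\out_\AG$ as above, so the two presentations agree.

\begin{definition}[Semantics of $\Phi$]
We put $\MM,s\Vdash p$ iff $p\in\lab(s)$, read $\top$, $\neg$ and $\land$ classically, and put
\[
\MM,s\Vdash\can{A}\phi \quad\text{iff}\quad
\text{for some $\sigma_A$ available at $s$, $\MM,t\Vdash\phi$ for all $t\in\out_A(s,\sigma_A)$.}
\]
\end{definition}

We write $\Gamma\models\phi$ if, in every model, $\phi$ is true at each state where all formulas of $\Gamma$ are true.
A formula $\phi$ is \emph{valid} if $\emptyset\models\phi$.

\subsection{Axiomatization}

\begin{definition}[The axiomatic system for $\MCL$]
The system consists of all propositional tautologies, modus ponens, and the following axioms and rule:
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{rl}
Monotonicity of goals (\ax{A-MG}): & $\can{\emptyset}(\phi\to\psi)\to(\can{A}\phi\to\can{A}\psi)$\\
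Monotonicity of coalitions (\ax{A-MC}): & $\can{A}\phi\to\can{B}\phi$, for $A\subseteq B$\\
Liveness (\ax{A-Live}): & $\neg\can{A}\bot$\\
Conditional necessitation (\ax{R-CN}): & from $\phi$ infer $\can{A}\psi\to\can{\emptyset}\phi$
\end{tabular}
\end{center}
\end{definition}

We write $\vdash\phi$ if $\phi$ is derivable, and $\Gamma\vdash\phi$ if $\vdash\bigwedge\Gamma_0\to\phi$ for some finite $\Gamma_0\subseteq\Gamma$.
A set $\Gamma$ is \emph{consistent} if $\Gamma\nvdash\bot$.

We use the usual propositional facts about maximal consistent sets \cite[Section 4.2]{BRV01}.
Every consistent set is contained in a maximal consistent set (Lindenbaum's lemma).
A maximal consistent set contains all derivable formulas and is closed under modus ponens.
It contains $\neg\phi$ iff it omits $\phi$, and it contains $\phi\land\psi$ iff it contains both conjuncts.

\section{Completeness of $\MCL$}
\label{sec:completeness}

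\subsection{Our approach}

First, we define the canonical model.
Second, we prove an existence lemma, which supplies an outcome omitting $\psi$ when the current state omits $\can{A}\psi$.
Third, we prove the truth lemma by using the existence lemma twice: with $\psi=\bot$ to show that an action is available, and with the goal itself to show that no action ensures it.

\subsection{The canonical model}

We take formulas as actions.
Call a joint action \emph{simple} if it takes at most one value other than $\top$.
For a profile $\sigma$, let $\sigma^{-1}(\phi)=\{a\in\AG\mid\sigma(a)=\phi\}$ be the coalition, possibly empty, of agents naming $\phi$.
For a maximal consistent set $s$, put
\[
\goal(s,\sigma)=\{\phi\in\Phi\mid \can{\sigma^{-1}(\phi)}\phi\in s\}.
\]

\begin{definition}[The canonical model]
In the model $\MM^c$, the states are the maximal consistent sets, $\AC=\Phi$, $\lab(s)=s\cap\AP$, and
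\begin{equation}
t\in\out_\AG(s,\sigma)
\quad\text{iff}\quad
\can{\emptyset}\top\in s,\ \ \sigma\text{ is simple, \ and \ }\goal(s,\sigma)\subseteq t.
\tag{$*$}\label{eq:out}
\end{equation}
\end{definition}

A model places no constraint on $\out_\AG$.
So $\MM^c$ is a model as soon as some consistent set exists, which will be the case where we use it.

\begin{example}
Let $\AG=\{a,b\}$, and suppose that $s$ contains $\can{\{a\}}p$, $\can{\{b\}}q$ and $\neg\can{\AG}(p\land q)$.
The simple profiles in which $a$ names $p$ are $(p,\top)$ and $(p,p)$.
Both have $p$ as a goal, the latter by \ax{A-MC}.
Likewise, $q$ is a goal whenever $b$ names it.
The profile $(p,q)$ has both goals, but it is not simple, so it does not let the two agents ensure $p\land q$.
\end{example}

\subsection{Existence lemma}

\begin{lemma}[Existence]
\label{lem:existence}
Let $s$ be a state of $\MM^c$ with $\can{\emptyset}\top\in s$ and $\can{A}\psi\notin s$.
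Then every simple joint action $\sigma_A$ has an outcome $t$ at $s$ with $\psi\notin t$.
\end{lemma}

\begin{proof}
Extend $\sigma_A$ to a simple profile $\sigma$ by letting all agents outside $A$ name $\top$.
Put $N=\{\theta\mid\can{\emptyset}\theta\in s\}$.

A formula in $\goal(s,\sigma)\setminus N$ is named by some agent, and it differs from $\top$ because $\top\in N$.
As $\sigma$ is simple, there is at most one such formula.
If there is one, call it $\chi$; then $\can{\sigma^{-1}(\chi)}\chi\in s$ and $\sigma^{-1}(\chi)\subseteq A$.
If there is none, let $\chi=\top$; then $\can{\emptyset}\chi\in s$.
In both cases, using \ax{A-MC},
\[
\goal(s,\sigma)\subseteq N\cup\{\chi\}
\qquad\text{and}\qquad
\can{A}\chi\in s .
\]

We claim that $N\cup\{\chi,\neg\psi\}$ is consistent.
Otherwise, $\vdash\theta_1\to(\cdots\to(\theta_n\to(\chi\to\psi))\cdots)$ for some $n\geq0$ and $\theta_1,\dots,\theta_n\in N$.
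The set $N$ contains every derivable formula, by \ax{R-CN} and $\can{\emptyset}\top\in s$.
It is closed under modus ponens, by \ax{A-MG} for the empty coalition.
Hence $\chi\to\psi$ is in $N$, that is, $\can{\emptyset}(\chi\to\psi)\in s$.
Since $\can{A}\chi\in s$, \ax{A-MG} gives $\can{A}\psi\in s$, a contradiction.

Let $t$ be a maximal consistent set containing $N\cup\{\chi,\neg\psi\}$.
Then $\psi\notin t$, and $t\in\out_\AG(s,\sigma)\subseteq\out_A(s,\sigma_A)$ by \eqref{eq:out}.
\end{proof}

\subsection{Truth lemma}

\begin{lemma}[Truth]
\label{lem:truth}
For every $\phi\in\Phi$ and every state $s$ of $\MM^c$, we have $\MM^c,s\Vdash\phi$ iff $\phi\in s$.
\end{lemma}

\begin{proof}
We use induction on $\phi$.
The atomic and Boolean cases are immediate, so let $\phi=\can{A}\psi$.

Assume $\can{A}\psi\in s$.
Applying \ax{R-CN} to $\top$ shows that $\can{\emptyset}\top\in s$, and \ax{A-Live} gives $\can{A}\bot\notin s$.
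Let $\sigma_A$ be the joint action in which every member of $A$ names $\psi$ (the empty function if $A=\emptyset$).
It is simple, so by Lemma \ref{lem:existence}, applied to $\bot$, it has an outcome and is therefore available.
Every profile $\sigma$ extending $\sigma_A$ has $A\subseteq\sigma^{-1}(\psi)$, so $\psi\in\goal(s,\sigma)$ by \ax{A-MC}.
Thus every outcome of $\sigma_A$ contains $\psi$.
By the inductive hypothesis, $\MM^c,s\Vdash\can{A}\psi$.

Assume $\can{A}\psi\notin s$, and let $\sigma_A$ be any joint action of $A$ available at $s$.
By \eqref{eq:out}, $\can{\emptyset}\top\in s$, and $\sigma_A$ is simple, being the restriction of a simple profile.
By Lemma \ref{lem:existence}, some outcome of $\sigma_A$ omits $\psi$.
By the inductive hypothesis, $\psi$ is false there.
Hence $\MM^c,s\nVdash\can{A}\psi$.
\end{proof}

\subsection{Soundness and completeness}

The theorem of Li and Ju is the case $\Gamma=\emptyset$ of the following.

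\begin{theorem}[Soundness and strong completeness of $\MCL$]
Let $\AG$ be finite and nonempty.
For all $\Gamma\subseteq\Phi$ and $\phi\in\Phi$, we have $\Gamma\vdash\phi$ iff $\Gamma\models\phi$ over general concurrent game models.
\end{theorem}

\begin{proof}
For soundness, it suffices to check that the modal axioms are valid and that \ax{R-CN} preserves validity.
Fix a state $s$ of a model.
The empty function is the only joint action of the empty coalition, and $\out_A(s,\sigma_A)\subseteq\out_\emptyset(s,\emptyset)$ for every $\sigma_A$.
\begin{itemize}
\item \ax{A-MG}.
If $\phi\to\psi$ holds throughout $\out_\emptyset(s,\emptyset)$, then any witness for $\can{A}\phi$ is a witness for $\can{A}\psi$.
\item \ax{A-MC}.
Extend a witness $\sigma_A$ for $\can{A}\phi$ to a profile $\sigma$ that has an outcome.
For $B\supseteq A$, the joint action $\sigma|_B$ is available, and its outcomes are outcomes of $\sigma_A$.
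So it witnesses $\can{B}\phi$.
\item \ax{A-Live}.
An available joint action has an outcome, and $\bot$ is false there.
\item \ax{R-CN}.
If $\can{A}\psi$ is true at $s$, then $\out_\emptyset(s,\emptyset)\neq\emptyset$.
So the empty joint action is available, and it witnesses $\can{\emptyset}\phi$ for every valid $\phi$.
\end{itemize}

For completeness, assume $\Gamma\nvdash\phi$.
Then $\Gamma\cup\{\neg\phi\}$ is consistent, so it is contained in a maximal consistent set $s$.
By Lemma \ref{lem:truth}, all of $\Gamma$ is true and $\phi$ is false at $(\MM^c,s)$.
Hence $\Gamma\not\models\phi$.
\end{proof}

\paragraph{Remarks}
Li and Ju note that their lemmas also give decidability.
So does the present construction.
Let $\phi$ be a nonderivable formula with $n$ subformulas, and let $\Sigma$ consist of these together with $\top$ and $\bot$.
As states, keep one maximal consistent set $s$ for each possible value of $s\cap\Sigma$.
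Take $\Sigma$ as the set of actions, and replace the last condition of \eqref{eq:out} by $\goal(s,\sigma)\cap\Sigma\subseteq t$.
Lemma \ref{lem:existence} holds in this model for $\psi\in\Sigma$: at the end of its proof, replace $t$ by the retained state that agrees with $t$ on $\Sigma$.
The proof of Lemma \ref{lem:truth} then applies unchanged to formulas in $\Sigma$.
Thus $\phi$ is false in a model with at most $2^n$ states and $n+1$ actions, and validity can be decided by a finite search.

\section{Further work}
\label{sec:further}

We have treated only $\MCL$, while the method of \cite{LJ24b} covers every combination of seriality, independence, and determinism.
One task is to adapt the outcome rule \eqref{eq:out} to all those logics while keeping the proof comparably short.
Another is to see whether its finite version can serve as the one-step part of a completeness proof for a temporal extension of $\MCL$, whose study was proposed in \cite{LJ24a}.

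\end{document}
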